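# The Cost of Minimizing Lifetime Ruin Instead of Lifetime Drawdown

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with an exponentially distributed lifetime trades without constraints in a Black-Scholes market and consumes at a continuously differentiable rate $c(w)$, a function of her wealth. She wants wealth to stay above a fixed proportion of its running maximum. However, she follows the strategy that minimizes the probability of lifetime *ruin*, which uses neither the maximum nor the proportion. We determine how much she can lose by doing so. If $c(w)/w$ is non-increasing below the safe level, then her probability of lifetime drawdown is at most $e=2.718\ldots$ times the minimum, for all drawdown proportions at once. For each such $c$, the constant $e$ is the best one valid for all Sharpe ratios, hazard rates, and drawdown proportions. For every other $c$, no finite constant is valid.

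**Journal of Economic Literature Classification:** G11 (primary); C61, D81 (secondary).

## 1. Introduction

Advice on avoiding ruin is simple to give: there is one optimal rule, it depends only on current wealth, and it serves for every ruin level. Advice on avoiding *lifetime drawdown*, a fall to $\alpha$ times maximum wealth before death, is harder. The optimal rule can depend on the high-water mark and on $\alpha$, and few clients can state their $\alpha$. We therefore ask how much is lost by giving the first piece of advice to a client with the second concern. In a Black-Scholes market with a constant hazard rate and a $\mathcal C^1$ consumption rate $c$, the worst-case ratio of the resulting probability of drawdown to the minimum takes only two values. It is $e$ if $c(w)/w$ is non-increasing below the safe level, and it is infinite otherwise.

Young (2004) finds the ruin-minimizing strategy for constant and for proportional consumption. Bayraktar and Young (2007a) show that it is independent of the ruin level for general consumption, given a smooth solution of the Hamilton-Jacobi-Bellman (HJB) equation. For an *immortal* investor, Angoshtari et al. (2016a), following Bäuerle and Bayraktar (2014), prove that minimizing ruin also minimizes drawdown. Mortality destroys this agreement. Chen et al. (2015) show that, under proportional consumption, the drawdown minimizer never sets a new maximum. Angoshtari et al. (2016b), whose paper prompted our question, treat constant consumption. Under a hypothesis on a singular differential equation (their Proposition 5.4), they show that new maxima are set only above a critical high-water mark. They also compare the *amounts* invested by the ruin minimizer and the drawdown minimizer. We compare the resulting *probabilities*, and we know of no earlier uniform bound on their ratio. Our proof needs neither that hypothesis nor a solution of the drawdown problem.

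We proceed as follows. Section 2 describes the market and the ruin-minimizing strategy. Section 3 gives a verification theorem and evaluates two strategies. Section 4 contains the main estimate, for a fixed high-water mark. In Section 5, we deduce the factor $e$, show that it is sharp, and prove the converse. Section 6 concludes.

## 2. Financial market and two probabilities of lifetime drawdown

In this section, we define the two probabilities to be compared. A riskless asset earns interest at rate $r>0$, and a risky asset has price dynamics $dS_t=S_t(\mu\,dt+\sigma\,dB_t)$, with $\mu>r$ and $\sigma>0$. The consumption rate $c$ belongs to $\mathcal C^1((0,\infty))$, and we assume that the *safe level*
$$w_s=\inf\{w>0: c(w)\le rw\}$$
is positive; it may be infinite. If $\pi_t$ dollars are held in the risky asset, then
$$dW_t=\big(rW_t+(\mu-r)\pi_t-c(W_t)\big)dt+\sigma\pi_t\,dB_t,\qquad W_0=w. \tag{2.1}$$
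A strategy is *admissible* if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for all $t$. We stop wealth if it reaches $0$ or $w_s$. Nothing is lost by stopping at $w_s$, because $\pi=0$ keeps wealth there.

Let $M_t=\max(m,\sup_{s\le t}W_s)$ and, for $\alpha\in(0,1)$, let $\tau_\alpha=\inf\{t\ge0:W_t\le\alpha M_t\}$. The time of death $\tau_d$ is independent of the market and exponential with hazard rate $\lambda>0$. On
$$\mathbf D=\{(w,m):\alpha m\le w\le m,\ 0<m<w_s\},$$
the minimum probability of lifetime drawdown is
$$\phi(w,m)=\inf_\pi\mathbf P^{w,m}(\tau_\alpha<\tau_d)=\inf_\pi\mathbf E^{w,m}\big[e^{-\lambda\tau_\alpha}\big]. \tag{2.2}$$

Set
$$\delta=\frac12\Big(\frac{\mu-r}{\sigma}\Big)^2,\qquad k=\frac\delta\lambda,\qquad N(w)=\frac{c(w)-rw}{\lambda}.$$
We impose the following condition only where we say so.

**Condition (A).** *The ratio $c(w)/w$ is non-increasing on $(0,w_s)$; equivalently, $wN'\le N$ there.*

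It holds for constant and for proportional consumption, and for every non-negative concave $c$.

For $\beta\in\mathbf R$, put $\tilde\beta=(\mu-r)\beta/(2\lambda)$. The generator of (2.1) with $\pi=\beta$, killed at rate $\lambda$, is
$$\mathcal L^\beta f=\lambda\Big[\frac{\tilde\beta^2}{k}f_{ww}+(2\tilde\beta-N)f_w-f\Big].$$
We describe solutions $u$ of the HJB equation $\min_\beta\mathcal L^\beta u=0$ through $q=-u/u'$, a standard reduction of order; compare Bayraktar and Young (2007b). Suppose
$$q'=-1+\frac{kq}{N-q},\qquad 0<q<N, \tag{2.3}$$
and let $u=\exp(-\int dw/q)$. Then
$$\frac{u''}{u'}=-\frac{k}{N-q},\qquad \mathcal L^\beta u=\frac{\lambda u}{q(N-q)}\big(\tilde\beta-(N-q)\big)^2. \tag{2.4}$$

**Lemma 2.1.** *For $0<m<w_s$ and $0<y\le N(m)$, there is a unique continuous function $q(\cdot\,;m,y)$ on $(0,m]$ that solves (2.3) on $(0,m)$ and equals $y$ at $m$. Write*
$$\bar q(w;m)=q(w;m,N(m)),\qquad V(m)=\int_{\alpha m}^m\frac{dw}{\bar q(w;m)}.$$

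*(i) The function $q$ is $\mathcal C^1$ in $(w,m,y)$ wherever $w<m$ or $y<N(m)$. Also, $q\le y+m-w$, and $q_y>0$ if $y<N(m)$.*

*(ii) The function $V$ is $\mathcal C^1$.*

*(iii) $\bar q(w;m)$ is non-increasing in $m$, and its limit $q_0(w)$ as $m\to w_s$ solves (2.3) on $(0,w_s)$.*

*(iv) Under (A), $\bar q(mt;m)/m$ is non-increasing in $m$ for each $t\in(0,1]$.*

*Proof.* See Appendix A. $\square$

Define $h$, up to a positive factor, and a feedback strategy $\pi_0$ by
$$h(w)=\exp\Big(-\int^w\frac{dv}{q_0(v)}\Big),\qquad \pi_0(w)=\frac{2\lambda}{\mu-r}\big(N(w)-q_0(w)\big). \tag{2.5}$$
Because $\pi_0$ is $\mathcal C^1$, equation (2.1) has a unique strong solution under it until wealth leaves $(0,w_s)$. On any finite horizon, $W_t+\lambda\int_0^tN(W_s)\,ds$ is a non-negative local martingale under the equivalent risk-neutral measure. Thus, wealth does not explode and has finite quadratic variation, so $\pi_0$ is admissible.

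Proposition 3.2 confirms that $\pi_0$ is the ruin-minimizing strategy. We denote its probability of lifetime drawdown by
$$\psi(w,m)=\mathbf P^{w,m}(\tau_\alpha<\tau_d)\quad\text{under }\pi_0.$$
Our subject is the ratio $\psi/\phi$.

## 3. Verification theorem

In this section, we give tests for bounding $\phi$ from below and $\psi$ from above, and then evaluate two strategies. Part (i) below adapts Theorem 3.1 of Angoshtari et al. (2016b). Let $T_\ell$ be the first time that wealth equals $\ell$.

**Theorem 3.1.** *Let $g\in\mathcal C^{2,1}(\mathbf D)$ be non-negative, with $g(\alpha m,m)=1$.*

*(i) Suppose $g$ is bounded, $\mathcal L^\beta g\ge0$ for all $\beta$, and $g_m(m,m)\ge0$. If $w_s<\infty$, suppose also that $g(m,m)\to0$ as $m\to w_s$. Then $g\le\phi$.*

*(ii) If $\mathcal L^{\pi_0}g\le0$ and $g_m(m,m)\le0$, then $\psi\le g$.*

*Proof.* Fix $\ell\in(m,w_s)$. Until $\tau_\alpha\wedge T_\ell$, the pair $(W,M)$ stays in a compact subset of $\mathbf D$, and $M$ increases only when $W=M$. In case (i), Itô's formula shows that $e^{-\lambda t}g(W_t,M_t)$, stopped at that time, is a bounded local submartingale under every admissible strategy. Hence,
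$$g(w,m)\le\mathbf E\big[e^{-\lambda\tau_\alpha}\mathbf 1_{\{\tau_\alpha<T_\ell\}}\big]+g(\ell,\ell)\,\mathbf E\big[e^{-\lambda T_\ell}\mathbf 1_{\{T_\ell<\tau_\alpha\}}\big]. \tag{3.1}$$
As $\ell\to w_s$, the first term increases to $\mathbf E[e^{-\lambda\tau_\alpha}]$. The second tends to zero, by hypothesis if $w_s<\infty$, and because $T_\ell\to\infty$ otherwise. In case (ii), inequality (3.1) is reversed under $\pi_0$, and we discard its last term. $\square$

Let $\rho_0=kN/(N-q_0)^2$. By direct substitution and (2.3),
$$\mathcal L^{\pi_0}f=0\iff\big(q_0^2\,(f/h)'\big)'=\rho_0\,q_0^2\,(f/h)'. \tag{3.2}$$
The solutions are therefore spanned by $h$ and $hH$, in which $H'=q_0^{-2}\exp(\int\rho_0)$. For a non-negative $\mathcal C^1$ function $A$, define
$$g^A(w,m)=h(w)\left[\frac{H(m)-H(w)}{H(m)-H(\alpha m)}\,\frac1{h(\alpha m)}+\frac{H(w)-H(\alpha m)}{H(m)-H(\alpha m)}\,A(m)\right].$$
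This function is non-negative and solves $\mathcal L^{\pi_0}g^A=0$, with $g^A(\alpha m,m)=1$ and $g^A(m,m)=h(m)A(m)$. Moreover,
$$g^A_m(m,m)=h(m)\Big[A'(m)-\Gamma(m)\Big(A(m)-\frac1{h(\alpha m)}\Big)\Big],\qquad \Gamma(m)=\frac{H'(m)}{H(m)-H(\alpha m)}. \tag{3.3}$$

Part (i) of the next proposition is essentially Proposition 2.2 of Bayraktar and Young (2007a). Part (ii) is a formula of the type found by Lehoczky (1977).

**Proposition 3.2.** *(i) For $0<a\le w<w_s$, the strategy $\pi_0$ minimizes the probability that wealth reaches $a$ before death, and the minimum equals $h(w)/h(a)$.*

*(ii) We have $\psi=g^{A_0}$, in which*
$$A_0(m)=\int_m^{w_s}\frac{\Gamma(v)}{h(\alpha v)}\exp\Big(-\int_m^v\Gamma\Big)dv. \tag{3.4}$$

*(iii) We have $\psi\ge\phi>0$, $\ \psi_m(m,m)=0$, and $-\psi_w/\psi\le1/q_0$. If $w_s<\infty$, then $\psi(m,m)\to0$ as $m\to w_s$.*

*Proof.* If $w_s<\infty$, then $q_0<N=O(w_s-w)$, so $h(w_s-)=0$. Part (i) now follows from (2.4) by the proof of Theorem 3.1, with $T_a$ in place of $\tau_\alpha$.

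For (ii), let $A$ be given by (3.4) with upper limit $\ell<w_s$. Then $g^A_m(m,m)=0$ by (3.3), and $g^A(\ell,\ell)=0$. Thus, (3.1) holds with equality under $\pi_0$, and its last term vanishes. Let $\ell\to w_s$.

For (iii), wealth cannot reach $\alpha m$ without drawdown, so $\psi\ge\phi\ge h(w)/h(\alpha m)$. In particular, $A_0(m)\ge1/h(\alpha m)$, so $\psi/h$ is non-decreasing in $w$; that is, $-\psi_w/\psi\le1/q_0$. Equation (3.3) gives $\psi_m(m,m)=0$. Finally, $A_0\le1/h(\alpha w_s)$ when $w_s<\infty$. $\square$

The second strategy freezes the high-water mark, as in Chen et al. (2015) and Section 5.2 of Angoshtari et al. (2016b).

**Proposition 3.3.** *For $0<m<w_s$, we have $\phi(m,m)\le e^{-V(m)}$.*

*Proof.* Let $u(w)=\exp(-\int_{\alpha m}^wdv/\bar q(v;m))$. Choose a Lipschitz function $\varphi$ with values in $[0,1]$ that equals $1$ below $m-\varepsilon$ and $0$ above $m-\varepsilon/2$. Until $\tau_\alpha$, use the Lipschitz feedback $\tilde\beta=\varphi\,(N-\bar q)$. Wealth falls deterministically from $m$ to $m-\varepsilon/2$ and never again exceeds that level. By (2.4),
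$$\mathcal L^\beta u\le\lambda\sup_{[m-\varepsilon,m]}\frac{N-\bar q}{\bar q},$$
which tends to zero with $\varepsilon$. Itô's formula gives $\mathbf E[e^{-\lambda\tau_\alpha}]\le u(m)+o(1)$. $\square$

## 4. Comparison for a fixed high-water mark

In this section, we compare a solution of the HJB equation with a solution of the linear equation (3.2) on a single interval.

Fix $0<a<m<w_s$ and $y\in[q_0(m),N(m)]$. Let
$$q_1=q(\cdot\,;m,y),\qquad u(w)=\exp\Big(-\int_a^w\frac{dv}{q_1(v)}\Big),$$
and normalize $h(a)=1$. Put $\Delta=q_1-q_0\ge0$ and $\rho_1=kN/(N-q_1)^2\ge\rho_0$. Define
$$G=\frac{h'}{u'}=\frac{hq_1}{uq_0},$$
which is continuous on $[a,m]$. By (2.3) and (2.4), on $[a,m)$,
$$\Delta'=\sqrt{\rho_0\rho_1}\,\Delta,\qquad(\ln G)'=\frac{\Delta'}{N},\qquad G(a)=\frac{q_1(a)}{q_0(a)}. \tag{4.1}$$
These identities explain the constant $e$. If $N$ were constant, $\ln G$ could increase by at most $\Delta(m)/N<1$, however long the interval.

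For $i=0,1$, define
$$I_i(w)=\int_a^w\frac{1}{q_i(v)^2}\exp\Big(-\int_v^w\rho_i\Big)dv,\qquad\theta_i=\frac1{q_i}-I_i.$$
Equation (2.3) gives $(1/q_i)'=q_i^{-2}-\rho_i(1/q_i-1/N)$. Therefore,
$$I_i'=q_i^{-2}-\rho_iI_i,\qquad\theta_i'=\rho_i(1/N-\theta_i). \tag{4.2}$$

For the rest of this section, assume (A).

### *4.1 An auxiliary function*

Let $R(w,s)=1+ks/(N(w)+s)$. The equation $s'=R(w,s)$ is the differential equation in (2.3) for the negative function $q=-s$. Given a positive, piecewise $\mathcal C^1$ function $s$, define
$$b=\frac sN,\qquad\omega=s'-R(w,s),\qquad\eta_i=(s+q_i)\theta_i-1,\qquad\tilde\rho_i=\rho_i\,\frac{s+q_i}{N+s}.$$
From (2.3),
$$(s+q_i)'=\omega+\frac{kN(s+q_i)}{(N+s)(N-q_i)}=\omega+(\rho_i-\tilde\rho_i)(s+q_i). \tag{4.3}$$
Together with (4.2), this yields
$$\eta_i'=\tilde\rho_i(b-\eta_i)+\omega\,\frac{1+\eta_i}{s+q_i},\qquad\eta_i(a)=\frac{s(a)}{q_i(a)}>b(a). \tag{4.4}$$

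We now choose $s$. The equation $s=wR(w,s)$ is equivalent to
$$1=\frac1{s/w}+\frac{k}{N/w+s/w},$$
whose right side decreases in both $s/w$ and $N/w$. It has a unique positive root $s_*(w)>w$, which is $\mathcal C^1$, and $s\le s_*$ if and only if $s\le wR(w,s)$. By (A), $s_*/w$ is non-decreasing, so
$$s_*'\ge s_*/w=R(w,s_*).$$

Start with $s=s_*$, and let $w_1$ be the first zero of $\eta_1-b$ in $[a,m)$. Set $w_1=m$ if there is none. On $[w_1,m]$, redefine $s$ as the solution of $s'=R(w,s)$ with $s(w_1)=s_*(w_1)$. We use this $s$ from now on.

**Lemma 4.1.** *(i) We have $w\le s\le wR(w,s)$ and $b'\ge\omega/N\ge0$, with $\omega=0$ on $(w_1,m]$.*

*(ii) We have $\eta_0\ge b$ on $[a,w_1]$, and $\eta_0\ge b(w_1)$ on $[w_1,m]$.*

*Proof.* The inequality $s_*'\ge R(w,s_*)$ gives $\omega\ge0$ and, by comparison, $s\le s_*$. Because $R\ge1$, also $s\ge w$. By (A),
$$Nb'=s'-sN'/N\ge\omega+R-s/w\ge\omega.$$

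On $[a,w_1)$, we have $\eta_1>b$, $\tilde\rho_1\ge\tilde\rho_0$, and $q_1\ge q_0$. Thus, (4.4) implies
$$(\eta_0-\eta_1)'\ge\Big(\frac{\omega}{s+q_0}-\tilde\rho_0\Big)(\eta_0-\eta_1).$$
Since $\eta_0(a)\ge\eta_1(a)$, it follows that $\eta_0\ge\eta_1>b$ there. On $[w_1,m]$, we have $\eta_0'=\tilde\rho_0(b-\eta_0)\ge\tilde\rho_0(b(w_1)-\eta_0)$, which proves the last claim. $\square$

### *4.2 The main estimate*

First, we bound $G$.

**Lemma 4.2.** *Let $x=\Delta/(s+q_0)$, $\ z=(\eta_0-b)_+$, and $Q=1+x+zx$. Then $G\le(1+x)^bQ$ on $[a,m]$.*

*Proof.* Let $\Lambda=b\ln(1+x)+\ln Q-\ln G$. This function is continuous on $[a,m]$ and locally Lipschitz on $[a,m)$. We use the inequalities
$$\ln(1+x)\ge\frac{x}{1+x}\ge\frac xQ. \tag{4.5}$$
At $w=a$, we have $G=1+(1+\eta_0)x=Q+bx$, while (4.5) gives $(1+x)^b\ge1+bx/Q$. Hence, $\Lambda(a)\ge0$.

Put $j=\Delta'/(N+s)$ and $\tilde\omega=\omega/(s+q_0)$. From (4.1) and (4.3),
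$$x'=(1+x)j-\tilde\omega x,\qquad(\ln G)'=(1+b)j,\qquad j\ge\tilde\rho_0x.$$
Almost everywhere on $\{\eta_0\ge b\}$, equation (4.4) gives $z'=-\tilde\rho_0z+\tilde\omega(1+b+z)-b'$. On that set, therefore,
$$Q'=Qj+z(j-\tilde\rho_0x)-x(b'-\tilde\omega b),$$
and
$$\Lambda'=\frac{z(j-\tilde\rho_0x)}{Q}+(b'-\tilde\omega b)\Big[\ln(1+x)-\frac xQ\Big]+\tilde\omega b\Big[\ln(1+x)-\frac x{1+x}\Big].$$
Each term is non-negative, by (4.5) and because $b'\ge\omega/N\ge\tilde\omega b$.

On $\{\eta_0<b\}$, Lemma 4.1 gives $\omega=0$, so $\Lambda'=b'\ln(1+x)\ge0$. Thus, $\Lambda\ge0$ throughout. $\square$

The next lemma handles the case $\eta_0(m)<b(m)$. By Lemma 4.1(ii), that case requires $b$ to grow on $[w_1,m]$. We show that such growth forces $V$ to increase.

**Lemma 4.3.** *If $a=\alpha m$ and $y=N(m)$, then $mV'(m)\ge b(m)-b(w_1)\ge0$.*

*Proof.* Here, $q_1=\bar q(\cdot\,;m)$. On $[a,m)$, define
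$$\zeta=-m\,\partial_m\bar q,\qquad\chi=\zeta+q_1-wq_1'.$$
At $w=mt$, we have $\partial_m\big[m/\bar q(mt;m)\big]=\chi/q_1^2$. Parts (iii) and (iv) of Lemma 2.1 therefore give $\zeta\ge0$ and $\chi\ge0$. Because $V(m)=\int_\alpha^1m\,dt/\bar q(mt;m)$, Fatou's lemma applied to difference quotients yields
$$mV'(m)\ge\int_a^m\frac{\chi}{q_1^2}\,dw. \tag{4.6}$$
This proves the lemma if $w_1=m$, so suppose $w_1<m$.

By differentiating (2.3) and using (A), we obtain
$$\zeta'=\rho_1\zeta,\qquad\chi'=\rho_1\chi-\rho_1q_1\Big(1-\frac{wN'}N\Big)\le\rho_1\chi.$$
Hence, $(I_1\chi)'\le\chi/q_1^2$ by (4.2), and
$$\int_a^{w_1}\frac{\chi}{q_1^2}\,dw\ge I_1(w_1)\chi(w_1). \tag{4.7}$$

On $[w_1,m)$, define
$$I_*=\frac1{q_1}-\frac{1+b}{s+q_1}=\frac{b(N-q_1)}{q_1(s+q_1)}\ge0,\qquad Y=\frac w{q_1}+I_*\zeta.$$
The definition of $w_1$ gives $I_*(w_1)=I_1(w_1)$. Equation (4.3) with $\omega=0$ gives $I_*'=q_1^{-2}-\rho_1I_*-b'/(s+q_1)$. Consequently,
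$$Y'=\frac{\chi}{q_1^2}-\frac{b'\zeta}{s+q_1}\le\frac{\chi}{q_1^2}.$$
On the other hand, substituting $\zeta=\chi-q_1+wq_1'$ and (2.3) into $Y$ gives
$$Y=b+\frac{(1+b)\big(wR(w,s)-s\big)}{s+q_1}+I_*\chi.$$
The middle term is non-negative and vanishes at $w_1$. Thus, for $w_1<w<m$,
$$\int_{w_1}^w\frac{\chi}{q_1^2}\ge Y(w)-Y(w_1)\ge b(w)-b(w_1)-I_1(w_1)\chi(w_1).$$
Add (4.7), let $w\to m$, and use (4.6). $\square$

Define
$$\nu(w)=\frac{q_0(w)}{N(w)}\in(0,1),\qquad K(\nu)=\frac{e^{1-\nu}}{1-\nu/4}.$$
On $[0,1]$, the function $K$ decreases from $e$ to $4/3$.

**Proposition 4.4.** *Assume (A). Let $f$ solve $\mathcal L^{\pi_0}f=0$ on $[a,m]$, with $f(a)=1$ and $f(m)>0$, and put $p=-f'(m)/f(m)$. Suppose that either*

*(i) $p\ge1/y$; or*

*(ii) $a=\alpha m$, $\ y=N(m)$, and $p\ge V'(m)$.*

*Then $f(m)\le K(\nu(m))\,u(m)$.*

*Proof.* All functions are evaluated at $m$ unless shown otherwise. Integrating (3.2) gives $f/h-1=q_0^2(f/h)'I_0$, which rearranges to
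$$h/f=q_0\big[\theta_0+p(1-q_0\theta_0)\big].$$
By Lemma 4.2 and the bound $bx\le\Delta/N\le1-\nu$,
$$\frac fu=\frac{G}{q_1\big[\theta_0+p(1-q_0\theta_0)\big]}\le e^{1-\nu}\,\frac{s+q_1+z\Delta}{q_1\big[1+\eta_0+p(s-q_0\eta_0)\big]}. \tag{4.8}$$
Here, $s-q_0\eta_0=(s+q_0)q_0I_0\ge0$, and $\eta_0>0$ by Lemma 4.1.

In case (i), the last denominator in (4.8) is at least $s+q_1+\eta_0\Delta$. Since $z\le\eta_0$, the last fraction is at most $1$.

In case (ii), $p\ge0$ by Lemma 4.3, and the last fraction equals
$$\frac{1+b+z(1-\nu)}{1+\eta_0+sp\,(1-\nu\eta_0/b)}.$$
If $\eta_0\ge b$, this is at most $1$. If $\eta_0<b$, then $z=0$, and Lemmas 4.1 and 4.3 give
$$sp\ge mV'(m)\ge b-b(w_1)\ge b-\eta_0.$$
The denominator is then at least
$$1+b-\frac{\nu\,\eta_0(b-\eta_0)}{b}\ge(1+b)\Big(1-\frac\nu4\Big).\qquad\square$$

## 5. The cost of the ruin-minimizing strategy

In Section 5.1, we prove the upper bound under (A). In Section 5.2, we show that neither the constant nor the condition can be improved.

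### *5.1 Upper bound when $c(w)/w$ is non-increasing*

**Theorem 5.1.** *Assume (A), and let $K_0=K\big(\inf_{(0,w_s)}\nu\big)$, which does not depend on $\alpha$. Then, for every $\alpha\in(0,1)$,*
$$\phi\le\psi\le K_0\,\phi\le e\,\phi\qquad\text{on }\mathbf D.$$

*Proof.* Fix $\kappa>K_0$.

*Step 1: comparison with a frozen maximum.* Let $g=g^A$ with $A=\kappa e^{-V}/h$, so that $g(m,m)=\kappa e^{-V(m)}$. For $f=g(\cdot,m)$, $a=\alpha m$, and $y=N(m)$, the conclusion of Proposition 4.4 fails. Therefore, $p<V'(m)$, and
$$g_m(m,m)=\frac{d}{dm}\big[g(m,m)\big]-g_w(m,m)=\big(p-V'(m)\big)g(m,m)<0.$$
Theorem 3.1(ii) gives $\psi\le g$. Because this holds for every $\kappa>K_0$,
$$\psi(m,m)\le K_0\,e^{-V(m)}. \tag{5.1}$$

*Step 2: a lower bound for $\phi$.* By Lemma 2.1(i), the integral $\int_{\alpha m}^mdv/q(v;m,y)$ has a negative derivative in $y\in(0,N(m))$, and it decreases from $\infty$ to $V(m)$. By (5.1), $\psi(m,m)/\kappa<e^{-V(m)}$. Thus, there is a unique $y(m)\in(0,N(m))$ for which
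$$u(w,m)=\exp\Big(-\int_{\alpha m}^w\frac{dv}{q(v;m,y(m))}\Big)$$
satisfies $u(m,m)=\psi(m,m)/\kappa$. By the implicit function theorem, $y$ is $\mathcal C^1$, so $u\in\mathcal C^{2,1}(\mathbf D)$.

We claim that
$$-\frac{\psi_w}{\psi}<-\frac{u_w}{u}\qquad\text{wherever }\ \psi>K_0u. \tag{5.2}$$
If $q(w;m,y(m))<q_0(w)$, this follows from Proposition 3.2(iii). Otherwise, it follows from Proposition 4.4(i), applied to $f=\psi(\cdot,m)$ on the interval $[\alpha m,w]$.

Differentiate $u(m,m)=\psi(m,m)/\kappa$, and use $\psi_m(m,m)=0$ and (5.2), to obtain
$$u_m(m,m)=u\Big(\frac{\psi_w}{\psi}-\frac{u_w}{u}\Big)\Big|_{w=m}>0.$$
Also, $0<u\le1$, and $\mathcal L^\beta u\ge0$ by (2.4). If $w_s<\infty$, then $u(m,m)\to0$ by Proposition 3.2(iii). Theorem 3.1(i) gives $u\le\phi$.

*Step 3: conclusion.* By (5.2), $\psi/u$ increases in $w$ wherever it exceeds $K_0$, and it equals $\kappa$ at $w=m$. It cannot, therefore, exceed $\kappa$ on $[\alpha m,m]$. Hence, $\psi\le\kappa u\le\kappa\phi$. Let $\kappa\downarrow K_0$. $\square$

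Theorem 5.1 says that the quadrature (3.4) determines $\phi$ to within a factor of $e$, however small $\phi$ is. Because $\pi_0$ does not depend on $\alpha$, the theorem also controls the whole distribution of the *lifetime maximum drawdown*
$$X=\sup_{0\le t\le\tau_d}\Big(1-\frac{W_t}{M_t}\Big).$$

**Corollary 5.2.** *Assume (A), and let $0<w\le m<w_s$. For every non-decreasing $F:[0,1]\to[0,\infty)$,*
$$\mathbf E^{w,m}\big[F(X^{\pi_0})\big]\le e\,\inf_\pi\mathbf E^{w,m}\big[F(X^\pi)\big].$$

*Proof.* Up to a null set, $\{X\ge1-\alpha\}=\{\tau_\alpha<\tau_d\}$. Thus, for each admissible $\pi$ and each $t\in(0,1)$,
$$\mathbf P(X^{\pi_0}\ge t)\le e\,\mathbf P(X^\pi\ge t).$$
This is Theorem 5.1 when $(1-t)m\le w$; otherwise, both probabilities equal $1$. By monotone limits, the inequality extends to every set $[t,1]$ or $(t,1]$ with $t\in[0,1]$. Integrate over the upper level sets of $F$. $\square$

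**Example 5.3.** Suppose $c$ is constant. By Young (2004), $h(w)=(c/r-w)^\gamma$, in which $\gamma$ is the larger root of $r\gamma^2-(r+\lambda+\delta)\gamma+\lambda=0$. Then
$$\nu\equiv\frac{\lambda}{r\gamma},\qquad H(w)\propto(c/r-w)^{-1-r(\gamma-1)^2/\delta},$$
so both $\psi$ and $K_0$ are explicit. Angoshtari et al. (2016b) take $r=\lambda=0.04$ and $\sigma=0.20$ in their illustrations. With these values, $K_0<1.64$ for $\mu=0.06$, and $K_0<2.23$ for $\mu=0.12$. The bounds hold for all $\alpha$ and all $(w,m)\in\mathbf D$.

### *5.2 Sharpness and the converse*

Here, we do not assume (A). Note that ratios of values of $N$ do not depend on $\lambda$.

**Proposition 5.4.** *Fix $c$, $r$, $\alpha$, $m\in(0,w_s)$, and $k>0$, and put $\xi=\alpha N(m)/N(\alpha m)$. Let $\lambda\to\infty$ with $\delta=k\lambda$. Then, with the convention $1/0=\infty$,*
$$\liminf\frac{\psi(m,m)}{\phi(m,m)}\ge\frac1{(1+k-k\xi)_+}\exp\Big(\frac k{1+k}\,\frac{N(m)}{\max_{[\alpha m,m]}N}\Big). \tag{5.3}$$

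*Proof.* By (2.3),
$$\nu'=\frac1N\,\frac{(1+k)\nu-1}{1-\nu}-\frac{N'}N\,\nu.$$
Fix $\varepsilon>0$ and a compact subinterval of $(0,w_s)$. Near that interval, $N'/N$ is bounded and $1/N$ is of order $\lambda$. For large $\lambda$, wherever $|\nu-1/(1+k)|\ge\varepsilon$, this distance grows with $w$ at a rate at least of order $\lambda$. If that happened at a point of the interval, $\nu$ would leave $(0,1)$ within distance $O(1/\lambda)$ to its right. Hence, $\nu\to1/(1+k)$ locally uniformly.

It follows that $q_0\sim N/(1+k)$ and $\rho_0q_0\to1+1/k$ locally uniformly. Next,
$$\frac1{\Gamma(v)}=\int_{\alpha v}^v\frac{q_0(v)^2}{q_0(w)^2}\exp\Big(-\int_w^v\rho_0\Big)dw.$$
Substitute $w=v-tq_0(v)$. Dominated convergence shows that $\Gamma q_0\to1+1/k$ locally uniformly.

Now substitute $v=m+tq_0(m)$ in (3.4). Since $h(\alpha m)/h(\alpha v)\to e^{\xi t}$, Fatou's lemma gives
$$\liminf\frac{h(\alpha m)}{h(m)}\,\psi(m,m)\ge\int_0^\infty\Big(1+\frac1k\Big)e^{-(1+1/k-\xi)t}\,dt=\frac{1+k}{(1+k-k\xi)_+}. \tag{5.4}$$

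To bound $\phi$, use (4.1) with $a=\alpha m$ and $y=N(m)$; those identities do not require (A). Because $\ln(q_1/q_0)\ge\Delta/q_1$ and $\Delta'\ge0$,
$$\ln G(m)\ge\frac{\Delta(a)}{q_1(a)}+\int_a^m\frac{\Delta'}N\ge\frac{\Delta(m)}{\max_{[a,m]}N}.$$
Proposition 3.3 and the definition of $G$ then yield
$$\frac{h(\alpha m)}{h(m)}\,\phi(m,m)\le\frac1{\nu(m)G(m)}\le\frac1{\nu(m)}\exp\Big(-\frac{(1-\nu(m))N(m)}{\max_{[a,m]}N}\Big).$$
Combine this with (5.4) and $\nu(m)\to1/(1+k)$. $\square$

We can now state our main result.

**Theorem 5.5.** *Fix $r>0$ and $c\in\mathcal C^1((0,\infty))$ with $w_s>0$. Then*
$$\sup\frac{\psi(w,m)}{\phi(w,m)}=\begin{cases}e,&\text{if }c(w)/w\text{ is non-increasing on }(0,w_s),\\[2pt]\infty,&\text{otherwise,}\end{cases}$$
*in which the supremum is over $\mu>r$, $\sigma>0$, $\lambda>0$, $\alpha\in(0,1)$, and $(w,m)\in\mathbf D$.*

*Proof.* As $\alpha\to1$, the right side of (5.3) tends to $e^{k/(1+k)}$. Since $k$ is arbitrary, the supremum is always at least $e$. Under (A), it is at most $e$ by Theorem 5.1.

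If (A) fails, then $N(m)/m>N(\alpha m)/(\alpha m)$ for some $\alpha$ and $m$; that is, $\xi>1$. For $k\ge1/(\xi-1)$, the right side of (5.3) is infinite. $\square$

**Remark 5.6.** The value $e$ is approached when drawdown is rare and $\lambda/\delta$ is small. This is consistent with the ratio $1$ that Angoshtari et al. (2016a) obtain for $\lambda=0$, because in Proposition 5.4 we first make $\lambda$ large relative to the net consumption rate. Thus, a hazard rate that is small relative to the squared Sharpe ratio does not by itself make their conclusion approximately true.

## 6. Summary and Conclusions

We measured the performance of the ruin-minimizing strategy under the criterion of lifetime drawdown, in a Black-Scholes market with a constant hazard rate and a $\mathcal C^1$ consumption rate.

- If the consumption-to-wealth ratio is non-increasing below the safe level, then tracking the high-water mark can reduce the probability of lifetime drawdown by at most a factor of $e$. The same holds for every non-negative, non-decreasing penalty on lifetime maximum drawdown.
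- For each such consumption function, $e$ is the best constant valid for all Sharpe ratios, hazard rates, and drawdown proportions.
- If that ratio increases anywhere below the safe level, then the possible reduction is unbounded. Intuitively, the ruin minimizer seeks higher wealth even where a given percentage loss is more likely.

We have not determined whether some other strategy that does not depend on $\alpha$ achieves a constant smaller than $e$.

## References

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young. 2016a. Optimal Investment to Minimize the Probability of Drawdown. *Stochastics*, 88(6): 946-958. arXiv:1506.00166.

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young. 2016b. Minimizing the Probability of Lifetime Drawdown under Constant Consumption. *Insurance: Mathematics and Economics*, 69: 210-223. arXiv:1507.08713.

Bäuerle, Nicole, and Erhan Bayraktar. 2014. A Note on Applications of Stochastic Ordering to Control Problems in Insurance and Finance. *Stochastics*, 86(2): 330-340.

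Bayraktar, Erhan, and Virginia R. Young. 2007a. Correspondence between Lifetime Minimum Wealth and Utility of Consumption. *Finance and Stochastics*, 11(2): 213-236.

Bayraktar, Erhan, and Virginia R. Young. 2007b. Minimizing the Probability of Lifetime Ruin under Borrowing Constraints. *Insurance: Mathematics and Economics*, 41(1): 196-221.

Chen, Xinfu, David Landriault, Bin Li, and Dongchen Li. 2015. On Minimizing Drawdown Risks of Lifetime Investments. *Insurance: Mathematics and Economics*, 65: 46-54.

Lehoczky, John P. 1977. Formulas for Stopped Diffusion Processes with Stopping Times Based on the Maximum. *Annals of Probability*, 5(4): 601-607.

Young, Virginia R. 2004. Optimal Investment Strategy to Minimize the Probability of Lifetime Ruin. *North American Actuarial Journal*, 8(4): 105-126.

## Appendix A: Proof of Lemma 2.1

*Comparison and uniqueness.* Let $q$ and $\tilde q$ be continuous on $(0,m]$ and solve (2.3) on $(0,m)$ with coefficients $N$ and $\tilde N\le N$, respectively. Wherever $\tilde q>q$, we have $\tilde q'>q'$, so a positive difference grows all the way to $m$. Hence,
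$$\tilde q(m)\le q(m)\quad\Longrightarrow\quad\tilde q\le q\ \text{ on }(0,m]. \tag{A.1}$$
This proves uniqueness.

*Existence.* Consider the $\mathcal C^1$ planar system
$$\dot w=-\frac{N(w)-q}{k},\qquad\dot q=\frac{N(w)-q}{k}-q,\qquad(w,q)(0)=(m,y). \tag{A.2}$$
Up to a constant, its time variable is the logarithm of the usual dual variable $-u'$. Where $q=N$, the time derivative of $N-q$ equals $q>0$. Where $q=0$, we have $\dot q>0$. Thus, $0<q<N$ and $\dot w<0$ at all positive times, as long as $w>0$.

Suppose $w$ had a positive limit. The trajectory would then stay in a compact set and exist for all time. Because $w$ and $w+q$ both decrease, it would converge to a rest point. A rest point requires $q=N=0$, which is impossible. Therefore, $w$ decreases to $0$, and $q$, regarded as a function of $w$, solves (2.3).

*Part (i).* For $w<m$, the $\mathcal C^1$ dependence follows from that of the flow (A.2) and the implicit function theorem, since $\dot w<0$. For $y<N(m)$, equation (2.3) is regular at $m$ as well, and
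$$q_y=\exp\Big(-\int_w^m\frac{kN}{(N-q)^2}\Big)>0.$$
The bound $q\le y+m-w$ follows from $q'\ge-1$.

*Part (ii).* Along (A.2), $-\dot w/q=1+\dot q/q$. Hence,
$$V(m)=Z(m)+\ln\frac{\bar q(\alpha m;m)}{N(m)},$$
in which $Z(m)$ is the time at which the trajectory from $(m,N(m))$ reaches $w=\alpha m$. The function $Z$ is $\mathcal C^1$ by the implicit function theorem.

*Part (iii).* If $m'>m$, then $\bar q(m;m')<N(m)=\bar q(m;m)$, and (A.1) gives the monotonicity. On a compact subinterval of $(0,w_s)$, the functions $\bar q(\cdot\,;m)$ therefore stay bounded away from $N$ as $m\to w_s$. By dominated convergence, their limit $q_0\ge0$ satisfies the differential equation in (2.3). It cannot vanish, because at a zero we would have $q_0'=-1$.

*Part (iv).* The function $t\mapsto\bar q(mt;m)/m$ solves (2.3) on $(0,1)$ with coefficient $N(mt)/m$ and terminal value $N(m)/m$. Under (A), both are non-increasing in $m$, so (A.1) applies. $\square$
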